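# Petal Numbers of Slow Regions in First-Order Methods for Linear Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Yang certify slow regions of ADMM, sGS-ADMM and PDHG through the fixed points of hand-picked nearby problems, called petals. We ask how many petals are needed to account for *all* bounded slow regions of a convergent family of problems. For fixed step sizes, a surjective limit constraint map and bounded solutions, the worst case has three regimes. For linear programs in $n$ variables with a fixed matrix, it is exactly $n$. The petals are then truncations of one solution, and they determine the residual norm at every state, up to a factor depending only on the matrix and step sizes. If the matrix moves, the worst case lies between $2^{\lfloor n/2\rfloor}-1$ and $3^n$. For the three-dimensional second-order cone and for semidefinite cones it is infinite, already for one fixed instance. The first two regimes also differ along orbits. A fixed matrix allows at most $n$ long plateaus at separated heights, whereas a moving matrix allows a staircase of $2^{\Omega(n)}$.

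## 1 Introduction

Consider the conic pair
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K^*\},$$
with data $\theta=(A,b,c)$ and a closed convex cone $\mathcal K$ in a Euclidean space. ADMM, sGS-ADMM and PDHG each iterate a map $T_\theta$ whose fixed points encode the KKT points. A state $z$ is slow when its residual $\delta_\theta(z)=T_\theta z-z$ is small compared with its distance to $\operatorname{Fix}T_\theta$.

**From certificates to a complete list.** Kang and Yang [1] obtain slow regions of a *center* family of problems from the fixed points of a neighboring *petal* family. They then enlarge these *afterimages* by thickening and finite unions. Their examples use one or two petals, and they leave open how to find petals for a given instance. We study how far this construction can reach:

> *Do finitely many petals account for every slow region, and if so, how many are needed?*

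**Motivating example.** Minimize $0$ subject to $x_2=\varepsilon x_1$, $x\ge0$, by ADMM with unit penalty. The fixed points form the ray through $(1,\varepsilon)$. The state $(0,-\varepsilon^2)$ is slow: its distance to the ray is $\varepsilon^2$ and its residual is $O(\varepsilon^3)$. No linear program (LP) has both states as fixed points, because one represents $x_2>0$ and the other $s_2>0$.

Now take $k$ independent copies and give each copy one of the two states. All but one of these $2^k$ product states are slow, and no two are fixed by the same LP. We will see that the conflict survives thickening, and that it depends on the motion of the matrix.

**Contributions.** We define the *petal number* of a center and determine its worst-case growth under Assumption 2.1.

(i) For LP with a fixed matrix, we construct $n$ petals from any one solution, and show that $n$ can be necessary. These petals give a two-sided formula for the residual norm and confine long plateaus to $n$ bands of heights.

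(ii) For LP with a moving matrix, the worst-case petal number is $2^{\Theta(n)}$. Moreover, a single orbit can descend exponentially many plateaus at separated heights.

(iii) For semidefinite programs (SDP) and second-order cone programs, the construction is incomplete. Some bounded slow region lies in no finite union of thickened exact afterimages.

**Organization.** §2 defines the petal number and proves the upper bounds. §3 gives the lower bounds, and §4 concludes. Appendix A discusses related work and contains the deferred proofs.

## 2 Petal Numbers in First-Order Methods

### 2.1 Assumptions and notation

**Setup.** Write $A^\dagger=A^*(AA^*)^{-1}$. With $\sigma>0$ and $\tau\in(0,2)$, ADMM and sGS-ADMM share the map
$$T_\theta z=z-A^\dagger(A\Pi_{\mathcal K}z-b)-\tau(I-A^\dagger A)\big(\sigma c-\Pi_{\mathcal K^*}(-z)\big).$$
With $\eta_x,\eta_y>0$, PDHG is
$$T_\theta(x,y)=\big(x^+,\ y+\eta_y[b-A(2x^+-x)]\big),\qquad x^+=\Pi_{\mathcal K}[x-\eta_x(c-A^*y)].$$
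Every result below holds for both maps. LP means $\mathcal K=\mathbb R^n_+$.

**Assumption 2.1.** *The step sizes are fixed. The center $\theta_\varepsilon$ converges to $\bar\theta=(\bar A,\bar b,\bar c)$ as $\varepsilon\downarrow0$. The map $\bar A$ is surjective, and $\eta_x\eta_y\|\bar A\|^2<1$ for PDHG. The problems $\theta_\varepsilon$ have KKT points that stay bounded as $\varepsilon\downarrow0$.*

It follows that $\bar\theta$ has a KKT point. For solvable LPs with a fixed matrix, basic solutions make the boundedness automatic. We write $\delta_\varepsilon=\delta_{\theta_\varepsilon}$ and $V_\varepsilon=\operatorname{Fix}T_{\theta_\varepsilon}$. Conditions on families are imposed only for small $\varepsilon$. Constants $C$ depend only on $\bar A$ and the step sizes.

**Triples and states.** A triple $w=(x,y,s)$ is *complementary* if $x\in\mathcal K$, $s\in\mathcal K^*$ and $\langle x,s\rangle=0$. Put
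$$r_\theta(w)=\|Ax-b\|+\|A^*y+s-c\|.$$
The state of $w$ is $\Phi(w)=x-\sigma s$ for ADMM and $\Phi(w)=(x,y)$ for PDHG. We use four facts from [1, Table 1, Theorem 2.2, Lemmas A.1–A.2], valid for $A$ near $\bar A$.

**(F1)** $T_\theta$ is averaged in an inner-product norm $\|\cdot\|_\theta$, which depends on $\theta$ only through $A$ and is uniformly equivalent to $\|\cdot\|$. Hence $\delta_\theta$ is $C$-Lipschitz, and $\|\delta_\theta\|_\theta$ is nonincreasing along orbits.

**(F2)** For bounded $\theta$ and $z$, $\delta_\theta(z)$ is Lipschitz in $\theta$. If $\theta,\theta'$ share $A$, then $\|\delta_\theta(z)-\delta_{\theta'}(z)\|\le C\|\theta-\theta'\|$ for all $z$.

**(F3)** $\operatorname{Fix}T_\theta=\Phi(\mathrm{KKT}(\theta))$.

**(F4)** Each state $z$ has a complementary *read-out* $w=(x,y,s)$. For ADMM it is
$$x=\Pi_{\mathcal K}z,\qquad s=\sigma^{-1}\Pi_{\mathcal K^*}(-z),\qquad y=(AA^*)^{-1}A(c-s).$$
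For PDHG, with $\delta_\theta(z)=(\delta_x,\delta_y)$, it is $(x^+,\,y,\,c-A^*y+\delta_x/\eta_x)$. In both cases the infeasibilities $Ax-b$ and $A^*y+s-c$ of the read-out are linear functions of $\delta_\theta(z)$, and
$$r_\theta(w)+\|z-\Phi(w)\|\le C\|\delta_\theta(z)\|.$$

A complementary triple is a KKT point of $(A,Ax,A^*y+s)$. Thus (F2) and (F3) give
$$\|\delta_\theta(\Phi(w))\|\le C\,r_\theta(w).\tag{1}$$

### 2.2 The petal number

Following [1], nonempty sets $\mathcal S_\varepsilon$ disjoint from $V_\varepsilon$ form a *slow region family* if
$$\rho_\varepsilon:=\sup_{z\in\mathcal S_\varepsilon}\frac{\|\delta_\varepsilon(z)\|}{\operatorname{dist}(z,V_\varepsilon)}\longrightarrow0.$$
The family is *bounded* if it stays in a fixed ball. In that case $\delta_\varepsilon\to0$ uniformly on $\mathcal S_\varepsilon$, by Assumption 2.1.

A *petal* is any family $\theta^p_\varepsilon\to\bar\theta$, solvable or not. Let $\delta^p$ be its residual field. Its *drift* $v^p$ is the element of the closure of $\operatorname{ran}\delta^p$ of least $\|\cdot\|_{\theta^p_\varepsilon}$-norm. Its *carrier* is $V^p_\varepsilon=\{z:\delta^p(z)=v^p\}$, which is the fixed-point set when the petal has a KKT point. An *exact afterimage* is a slow region family inside a carrier.

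Definition 2.8 of [1] also admits regions on which $\delta^p-v^p$ merely tends to zero. Every bounded slow region family meets that condition with the center as its own petal. We therefore count exact afterimages.

**Definition 2.2 (Petal number).** *A finite set of petals $a$-covers $\mathcal S_\varepsilon$ if, for small $\varepsilon$,*
$$\min_p\operatorname{dist}(z,V^p_\varepsilon)\le a\cdot\operatorname{dist}(z,V_\varepsilon)\qquad\text{for all }z\in\mathcal S_\varepsilon.$$
*It covers $\mathcal S_\varepsilon$ if this holds for every $a>0$. The petal number $\pi$ of the center is the least size of a set of petals that covers every bounded slow region family, or $\infty$ if there is no such set.*

Being covered means lying in a finite union of thickened exact afterimages, in the sense of [1, Propositions 2.5–2.6]. Indeed, if $\|q-z\|\le a\operatorname{dist}(z,V_\varepsilon)$, then the distances of $q$ and $z$ to $V_\varepsilon$ agree up to a factor $1\pm a$. The residual-to-distance ratio at $q$ is then at most $(\rho_\varepsilon+Ca)/(1-a)$.

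**Theorem 2.3 (Three regimes).** *Under Assumption 2.1:*

*(i) For LP with a fixed matrix, $\pi\le n$, and some center has $\pi=n$.*

*(ii) For LP in general, $\pi\le3^n$, and some center has $\pi\ge2^{\lfloor n/2\rfloor}-1$.*

*(iii) For the second-order cone $\mathcal Q^3$, and for $\mathbb S^n_+$ with $n\ge2$, some constant center has a bounded slow region family that no finite set of petals covers.*

The upper bounds are Corollary 2.5 and Theorem 2.7. The lower bounds are Examples 3.2–3.4.

### 2.3 Petals for linear programs

Take any KKT point $(x^\star,y^\star,s^\star)$ of an LP $\theta$, and order the coordinates so that $x_i^\star+s_i^\star$ is nondecreasing. For $0\le j\le n$, obtain $x^j,s^j$ by setting the first $j$ coordinates of $x^\star,s^\star$ to zero. The *truncations* of $\theta$ are
$$\theta^j=(A,\ Ax^j,\ A^*y^\star+s^j),\qquad \Delta_j=\|\theta^j-\theta\|.$$
Thus $\theta^0=\theta$, and $(x^j,y^\star,s^j)$ is a KKT point of $\theta^j$.

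**Theorem 2.4 (Truncations determine the residual).** *Let $\theta$ be a solvable LP whose matrix satisfies Assumption 2.1. There is $C$, depending only on $A$ and the step sizes, such that for every state $z$,*
$$C^{-1}\|\delta_\theta(z)\|\ \le\ \min_{0\le j\le n}\big\{\Delta_j+\operatorname{dist}(z,\operatorname{Fix}T_{\theta^j})\big\}\ \le\ C\|\delta_\theta(z)\|.$$

The proof uses two classical results.

- *Hoffman's bound* [2]. The distance to the solution set of a feasible system of linear equations and inequalities is at most a constant times the violation. The constant depends only on the coefficient matrix.
- *Conformal decomposition* [3]. Call a nonzero vector of a subspace $L\subseteq\mathbb R^n$ elementary if its support is minimal. Up to scaling, there are finitely many. Each $u\in L$ is a sum of at most $n$ elementary vectors $g$, each with $g_iu_i>0$ whenever $g_i\ne0$.

*Proof.* The left inequality follows from (F1) and (F2). For the right one, let $w=(x,y,s)$ be the read-out of $z$, and let $L=\ker A$. By (F4),
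$$x-x^\star=u+e,\qquad s-s^\star=u'+e',\qquad u\in L,\quad u'\in L^\perp,$$
with $h:=\max\{\|e\|,\|e'\|\}\le C\|\delta_\theta(z)\|$. Let $\kappa\ge1$ bound the ratio of any two nonzero entries, in absolute value, of an elementary vector of $L$ or $L^\perp$. Put $t=(n\kappa+1)h$. We claim that
$$s_i^\star>t\ \Rightarrow\ x_i\le t,\qquad\quad x_i^\star>t\ \Rightarrow\ s_i\le t.\tag{2}$$

Suppose $s_i^\star>t$ and $x_i>t$. Then $x_i^\star=0$ and $u_i>n\kappa h$. Some term $g$ in the conformal decomposition of $u$ has $g_i>\kappa h$, so all its nonzero entries exceed $h$ in absolute value.

- If $g_l>0$, then $u_l>h$, so $x_l>x_l^\star\ge0$ and $s_l=0$.
- If $g_l<0$, then $u_l<-h$, so $x^\star_l>x_l\ge0$ and $s_l^\star=0$.

Hence every term of $\langle g,s-s^\star\rangle$ is nonpositive, and the $i$th equals $-g_is_i^\star$. Therefore
$$g_is_i^\star\le|\langle g,s-s^\star\rangle|=|\langle g,e'\rangle|\le\sqrt n\,\kappa\,g_ih,$$
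contradicting $s_i^\star>t$. Exchanging primal and dual proves the second implication.

Let $j$ be the number of indices with $x_i^\star+s_i^\star\le t$, so that $\Delta_j\le Ct$. Let $B$ and $N$ be the supports of $x^j$ and $s^j$, and consider the linear system
$$A\tilde x=Ax^j,\quad A^*\tilde y+\tilde s=A^*y^\star+s^j,\quad \tilde x,\tilde s\ge0,\quad \tilde x_N=0,\quad\tilde s_B=0.$$
It is solved by $(x^j,y^\star,s^j)$. Every solution is a KKT point of $\theta^j$, because $0=\langle\tilde x-x^j,\tilde s-s^j\rangle=\langle\tilde x,\tilde s\rangle$. By (2) and (F4), $w$ violates the system by at most $C\|\delta_\theta(z)\|$. There are finitely many pairs $(B,N)$, so Hoffman's bound, (F3) and (F4) finish the proof. ∎

**Corollary 2.5 (Fixed matrix).** *Under Assumption 2.1, an LP center with a fixed matrix has $\pi\le n$.*

*Proof.* Put $e_\varepsilon=\|\theta_\varepsilon-\bar\theta\|$. For $1\le j\le n$, let the $j$th petal be $\theta_\varepsilon^j$ when $\Delta_j\le\sqrt{e_\varepsilon}$, and $\bar\theta$ otherwise. All these families converge to $\bar\theta$.

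Take $z$ in a bounded slow region family, and put $h=\|\delta_\varepsilon(z)\|$. It suffices to find a carrier within $Ch$ of $z$. Let $j$ attain the minimum in Theorem 2.4. Slowness excludes $j=0$. If $\Delta_j\le\sqrt{e_\varepsilon}$, we are done.

Otherwise $e_\varepsilon\le\sqrt{e_\varepsilon}\le Ch$, so $\|\delta_{\bar\theta}(z)\|\le Ch\to0$. Apply Theorem 2.4 to $\bar\theta$. Its positive $\Delta$'s are fixed numbers, so for small $\varepsilon$ the minimizing truncation is $\bar\theta$ itself. Hence $\operatorname{dist}(z,\operatorname{Fix}T_{\bar\theta})\le Ch$. ∎

The truncations also locate the plateaus of every orbit. The proof is in Appendix A.2.

**Proposition 2.6 (Plateau bands).** *In the setting of Theorem 2.4, there is $C$, depending only on $A$ and the step sizes, such that every $z$ satisfies one of the following:*

- *$C^{-1}\Delta_j\le\|\delta_\theta(z)\|\le C\Delta_j$ for some $1\le j\le n$;*
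- *$\|\delta_\theta(T_\theta^kz)\|_\theta\le\frac12\|\delta_\theta(z)\|_\theta$ for all $k\ge C$.*

Consequently, with a fixed matrix, at most $n$ plateaus can have diverging lengths and heights whose successive ratios tend to zero.

**Theorem 2.7 (Moving matrix).** *Under Assumption 2.1, every LP center has $\pi\le3^n$.*

*Proof.* We suppress $\varepsilon$ and write $A_I$ for a column submatrix. Call disjoint sets $I,J\subseteq\{1,\dots,n\}$ *admissible* if $\bar b\in\operatorname{ran}\bar A_I$ and $\bar c_{J^c}\in\operatorname{ran}\bar A_{J^c}^*$. We build one petal for each admissible pair.

*The petal.* Let $U\subseteq\mathbb R^I$ be spanned by the eigenvectors of $A_I^*A_I$ whose eigenvalues tend to zero. Define $W$ in the same way from $A_{J^c}A_{J^c}^*$. The projectors $P_U,P_W$ converge to those onto $\ker\bar A_I$ and $\ker\bar A_{J^c}^*$.

Let $x^\circ$ minimize $\|Ax-b\|$ over $\mathbb R^I\cap U^\perp$, and let $y^\circ$ minimize $\|A_{J^c}^*y-c_{J^c}\|$ over $W^\perp$. Define $\theta'$ by
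$$A'_J=A_J,\qquad A'_{J^c}=(\mathrm{Id}-P_W)A_{J^c}(\mathrm{Id}-P_U),$$
$$b'=A'x^\circ,\qquad c'_J=c_J,\qquad c'_{J^c}=(A'_{J^c})^*y^\circ.$$
Since $AP_U\to0$ and $P_WA_{J^c}\to0$, we have $A'\to\bar A$. Admissibility gives $b'\to\bar b$ and $c'\to\bar c$.

*Correcting a triple.* Suppose $w=(x,y,s)$ has $x\in\mathbb R^I$ and $s\in\mathbb R^J$. Put
$$\tilde x=x^\circ+P_Ux,\qquad\tilde y=y^\circ+P_Wy,\qquad\tilde s=c'-(A')^*\tilde y.$$
Then $A'\tilde x=b'$, $\tilde x\in\mathbb R^I$ and $\tilde s\in\mathbb R^J$.

The images under $A$ of $U$ and of $\mathbb R^I\cap U^\perp$ are orthogonal. Projecting $Ax-b$ onto the second image therefore gives $A(x-\tilde x)$. Since $A$ is uniformly bounded below on $\mathbb R^I\cap U^\perp$, we get $\|x-\tilde x\|\le Cr_\theta(w)$. The same argument bounds $y-\tilde y$, and then $\tilde s_J=c_J-A_J^*\tilde y$ bounds $s-\tilde s$. Thus
$$\|w-\tilde w\|\le C_1r_\theta(w).\tag{3}$$

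*Choosing the pair.* Take $z$ in a bounded slow region family, with read-out $w$. Let $h=C\|\delta_\varepsilon(z)\|\ge r_\theta(w)$, and fix a large constant $\Lambda$. One of the $n+1$ intervals $(\Lambda^kh,\Lambda^{k+1}h]$, $0\le k\le n$, contains none of the numbers $x_i+s_i$.

Set to zero all entries of $x$ and $s$ that are at most $\Lambda^kh$. The new triple has residual at most $C_2\Lambda^kh$, which tends to zero. It is also bounded, so its supports $(I,J)$ are admissible for small $\varepsilon$. The nonzero entries of its $x$ and $s$ exceed $\Lambda^{k+1}h$. If $\Lambda>C_1C_2$, the correction (3) preserves their signs and yields a KKT point of $\theta'$. Hence $z$ lies within $C\|\delta_\varepsilon(z)\|$ of that petal's carrier. ∎

## 3 Lower-Bound Gallery

The petals in this section are unrestricted: they may move $A$, $b$ and $c$, and may be infeasible. The three covering bounds rest on the fact that points of one carrier are mutually complementary.

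**Lemma 3.1 (Two points on a carrier).** *Along a sequence $\varepsilon\downarrow0$, let $w=(x,y,s)$ and $w'=(x',y',s')$ be bounded complementary triples, and let $0<e'\le e\to0$. Suppose that $r_{\theta_\varepsilon}(w),r_{\theta_\varepsilon}(w')\le e$, and that one petal's carrier passes within $e$ of $\Phi(w)$ and within $e'$ of $\Phi(w')$. Then there are $X\in\mathcal K$ and $S,S'\in\mathcal K^*$ such that*

*(a) $\langle X,S\rangle=\langle X,S'\rangle=0$;*

*(b) $\operatorname{dist}(X-x',\mathcal K)\le e'$;*

*(c) $\|(S-S')-(s-s')\|\le Ce+o(\|s-s'\|)$, and $S'-s'\to0$.*

The proof is in Appendix A.3. For LP, if $x'_i>e'$, then $X_i>0$, so $S_i=S_i'=0$. Since $s'_i=0$, we obtain
$$x'_i>e'\quad\Longrightarrow\quad s_i\le Ce+o(\|s-s'\|).\tag{4}$$

If there are fewer petals than test states, the same two states share the same petal along a sequence $\varepsilon\downarrow0$. So it suffices to rule out sharing. We do this for $a$-covers with a small *constant* $a$.

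**Example 3.2 ($n$ petals are necessary).** Let $A=I_n$, $c=0$ and $b_i=\varepsilon^{2i}$. The unique KKT point is $(b,0,0)$. For $1\le j\le n$, define $w^j$ by
$$x=(b_1,\dots,b_{j-1},0,\dots,0),\qquad s=-y=\varepsilon^{2j-1}\mathbf e_j,$$
where $\mathbf e_j$ is the $j$th unit vector. Its residual is $O(\varepsilon^{2j})$, and its state is at distance $\Theta(\varepsilon^{2j-1})$ from $V_\varepsilon$. By (1), these states form a slow region family.

Suppose $w=w^j$ and $w'=w^{j'}$ share a petal, with $j<j'$. Take $e=Ca\varepsilon^{2j-1}$ and $e'=Ca\varepsilon^{2j'-1}$. Then $x'_j=\varepsilon^{2j}>e'$, and (4) gives $1\le Ca+o(1)$. This fails for small $a$, so $\pi=n$.

**Example 3.3 (Exponentially many petals).** Let $n=2k$, $A_\varepsilon=[-\varepsilon I_k\ \ I_k]$, $b=0$ and $c=0$. Dual feasibility forces $y=0$ and $s=0$. For each nonempty $Z\subseteq\{1,\dots,k\}$, take
$$x=(\mathbf 1_{Z^c},\ \varepsilon\mathbf 1_{Z^c}),\qquad y=-\varepsilon^2\mathbf 1_Z,\qquad s=(0,\ \varepsilon^2\mathbf 1_Z).$$
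Here $(x,0,0)$ is a KKT point, so the distance to $V_\varepsilon$ is $\Theta(\varepsilon^2)$. The residual is $O(\varepsilon^3)$. These $2^k-1$ states form a bounded slow region family.

Suppose $Z\ne Z'$ share a petal, and name them so that some $i$ lies in $Z\setminus Z'$. Take $e=e'=Ca\varepsilon^2$. Then $x'_{k+i}=\varepsilon>e'$ while $s_{k+i}=\varepsilon^2$, contradicting (4) for small $a$. Hence $\pi\ge2^k-1$. For odd $n$, append a zero column with zero cost.

**Example 3.4 (No finite set of petals).** Let $n\ge3$, and split $X\in\mathbb S^n$ into blocks of sizes $k=\lfloor\frac{n-1}2\rfloor$, $l=\lceil\frac{n-1}2\rceil$ and $1$. Take the constant center
$$\min\ \operatorname{tr}X_{22}\quad\text{subject to}\quad 2X_{12}=0,\quad\operatorname{tr}X=1,\quad X\succeq0.$$
This SDP and its dual are strictly feasible, and a strictly complementary solution exists. Nevertheless, it has a bounded slow region family with $\rho_\varepsilon=O(\varepsilon)$ whose smallest $a$-cover has
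$$\Theta\big(a^{-\lfloor(n-1)^2/4\rfloor}\big)$$
petals as $a\downarrow0$. Deleting the last block and the trace constraint, with $k=l=1$, gives $\Theta(1/a)$ on $\mathbb S^2_+\cong\mathcal Q^3$. Appendix A.3 proves both claims.

The last example shows that the bound of $n$ plateaus fails exponentially when the matrix moves, even if its rows stay orthonormal.

**Example 3.5 (An exponential staircase).** For each $k\ge0$, put $N=2^{k+2}-3$. There is an LP center with $n=8k+3$ and $A_\varepsilon A_\varepsilon^*=I$, and an orbit $z^{(i)}$ from an $\varepsilon$-dependent start, with the following property. For suitable times $0=i_0<\dots<i_N$, heights $h_j$ and a margin $G\ge1$,
$$\|\delta_\varepsilon(z^{(i)})\|_{\theta_\varepsilon}=(1+o(1))\,h_j\qquad\text{for } i_{j-1}+G\le i\le i_j-G,$$
$$h_{j+1}/h_j\to0,\qquad G\big/\min_j(i_j-i_{j-1})\to0.$$
So each drop takes negligible time compared with every plateau. The iterates on each plateau form a slow region family, covered by a petal that differs from the center only in $b$. Appendix A.3 gives the construction.

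## 4 Conclusion

For bounded slow regions of centers with bounded solutions, the afterimage construction is complete on LP. Its worst-case cost is linear when the matrix is fixed and exponential when it moves. On the semidefinite and second-order cones treated here, no finite choice of petals makes it complete.

Our results have three limitations. The truncations require a solution, so they diagnose a run rather than shorten it. Unbounded regions and escaping solutions are outside our setting. The exponential base in Theorem 2.3(ii) is only located between $\sqrt2$ and $3$. It also remains open whether some nonpolyhedral cone has a finite petal number for every center.

## A Appendix

### A.1 Related work

**Slow regions and identification.** The closest work is [1], which supplies slow regions, petals and their calculus. Its Example 3.3 has two petals, and a numerical orbit visits both. We know of no earlier completeness theorem or lower bound for that calculus. Lu and Yang [4] relate the identification time of PDHG to a near-degeneracy parameter of the limiting solution, and Liu, Lu and Ge [5] extend identification to degenerate indices. Theorem 2.4 uses all the entries of a solution, assigning a petal to each. Example 3.4 builds on the square-root degeneracy of [6] and [1, Example 3.2]. The dynamics of ADMM near singular SDP solutions are studied in [7].

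**Proximity in linear programming.** Implication (2) is a variant of the proximity and variable-fixing arguments of Tardos [8] and Cook et al. [9]. Cole et al. [10] use such arguments to design a first-order method. Here they describe the residual field of the unmodified methods.

**Exponential paths.** Constant-step motion of ADMM and PDHG is described in [11, 12]. Repeating a path forward and backward is the device of Klee and Minty [13], also used for the Lasso path in [14]. Widely separated parameter scales underlie the central-path construction in [15]. Example 3.5 adapts these ideas so that every segment has its own speed scale.

### A.2 Additional material for §2

*Proof of Proposition 2.6.* Put $h=\|\delta_\theta(z)\|_\theta$, and let $j$ attain the minimum in Theorem 2.4. The map $T_{\theta^j}$ is averaged in the same norm as $T_\theta$, and has a fixed point within $Ch$ of $z$. By the standard rate for averaged maps, its $k$th residual from $z$ is at most $Ch/\sqrt{k+1}$.

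By (F2) and nonexpansiveness, the orbits of the two maps differ by at most $Ck\Delta_j$ after $k$ steps. Hence
$$\|\delta_\theta(T_\theta^kz)\|_\theta\le Ch/\sqrt{k+1}+C(k+1)\Delta_j.$$
Fix $k$ so that the first term is at most $h/4$. If the second is also at most $h/4$, monotonicity of the residual gives the second alternative. Otherwise $\Delta_j\ge h/C$. Since also $\Delta_j\le Ch$, the first alternative holds. ∎

### A.3 Additional material for §3

#### Proof of Lemma 3.1

Let $q,q'$ be the two carrier points. Denote their read-outs for the petal by $(\hat X,Y,S)$ and $(X,Y',S')$. The petal's residuals at $q$ and $q'$ agree, so (F4) gives
$$A^p(\hat X-X)=0,\qquad S-S'=-(A^p)^*(Y-Y').$$
Therefore $0=\langle\hat X-X,S-S'\rangle=-\langle\hat X,S'\rangle-\langle X,S\rangle$. Both inner products are nonnegative, which proves (a).

For ADMM, (b) and (c) follow from Moreau's decomposition and the nonexpansiveness of projections.

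For PDHG, write $q'=(\xi,Y')$ and $v^p=(v_x,v_y)$, so that $X=\xi+v_x$. By [1, Proposition 2.7], the ray $q'+tv^p$, $t\ge0$, stays in the carrier. Thus $\xi+(t+1)v_x\in\mathcal K$ for all $t\ge0$. This forces $v_x\in\mathcal K$ and proves (b).

For (c), note that
$$S-S'=-(A^p)^*(y-y')+O(e),\qquad s-s'=-A_\varepsilon^*(y-y')+O(e).$$
The first assertion follows because $A^p-A_\varepsilon\to0$ and $\bar A$ is surjective. Finally, $v^p=\delta^p(q')\to0$ by (1), (F1) and (F2). So $S'=c^p-(A^p)^*Y'+v_x/\eta_x=s'+o(1)$. ∎

#### No finite set of petals (Example 3.4)

Let $E=\operatorname{diag}(0,I_l,0)$ be the cost. The dual slack is $E-y_0I$, minus the symmetric matrix whose $(1,2)$ block is the multiplier of the first constraint. The points $X=I/n$ and $y_0=-1$, with the other multiplier zero, are strictly feasible.

The optimal value is $0$. The dual solution is unique, with zero multipliers and slack $E$. The primal solutions are the trace-one matrices $X\succeq0$ with $X_{22}=0$. These include a matrix of rank $k+1$, which is strictly complementary to $E$.

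For $Y\in\mathbb R^{k\times l}$ with $1\le\|Y\|_F\le2$, put
$$P=\begin{bmatrix}I_k\\ \varepsilon Y^\top\\0\end{bmatrix},\qquad Q=\begin{bmatrix}-\varepsilon Y\\ I_l\\0\end{bmatrix},$$
$$x=\varepsilon PP^\top+(1-k\varepsilon)\mathbf e_n\mathbf e_n^\top,\qquad s=QQ^\top,\qquad y=(\varepsilon Y,0).$$
Since $P^\top Q=0$, this triple $w(Y)$ is complementary. Its residual is $O(\varepsilon^2)$. The matrix $x$ is within $O(\varepsilon^2)$ of a primal solution, while $y$ and $s$ are each at distance $\Theta(\varepsilon)$ from their optimal values. So the states $\Phi(w(Y))$ form a bounded slow region family with $\rho_\varepsilon=O(\varepsilon)$.

Suppose two fixed matrices $Y,Y'$ share a petal in an $a$-cover, along a sequence $\varepsilon\downarrow0$. Apply Lemma 3.1 with $e=e'=Ca\varepsilon$, where $Ca<1$. The matrix $x'$ has $k+1$ eigenvalues of size at least $\varepsilon$. By (b) and Weyl's inequality, $\operatorname{rank}X\ge k+1$.

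By (a), the ranges of $S$ and $S'$ lie in $\ker X$, whose dimension is at most $l$. Since $S'\to E$, we have $\ker X=\operatorname{ran}S'$, and the orthogonal projector $R$ onto this space tends to $E$.

Now $S-S'=R(S-S')R$ has norm $O(\varepsilon)$, so its $(1,2)$ block is $o(\varepsilon)$. The same block of $s-s'$ is $-\varepsilon(Y-Y')$. Thus (c) gives $\|Y-Y'\|_F\le Ca$. A packing of the set of $Y$'s shows that $\Omega(a^{-kl})$ petals are necessary.

Conversely, $w(Y)$ is a KKT point of the petal $(A,Ax,A^*y+s)$, and its state is $O(\varepsilon)$-Lipschitz in $Y$. A net of $O(a^{-kl})$ matrices therefore gives an $a$-cover. Finally, $kl=\lfloor(n-1)^2/4\rfloor$.

Without the last block and the trace constraint, the same argument applies with $\operatorname{rank}X\ge k$. For $k=l=1$, the cone $\mathbb S^2_+$ is isometric to $\mathcal Q^3$. ∎

#### An exponential staircase (Example 3.5)

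A *path with force $f$* in a polytope is a polygonal trajectory whose velocity $v$ is constant on each piece, with $f-v$ in the normal cone along that piece.

**Step 1: the polytope.** We construct $P\subset\mathbb R^{2k+1}$, defined by $6k+2$ inequalities, with the following properties.

- The last coordinate $u$ attains its maximum $U$ at a point $p^+$ and its minimum $-U$ at a point $p^-$.
- There are paths from $p^+$ to $p^-$ with force $-\mathbf e_u$, and from $p^-$ to $p^+$ with force $\mathbf e_u$.
- Both paths have $N=2^{k+2}-3$ pieces, with the same durations $L_j$ and speeds $\nu_j\le1$, and $\nu_{j+1}/\nu_j\to0$.

For $k=0$, take $[-1,1]$. Given $P$, put $g=\varepsilon^2\nu_N$ and $g'=\varepsilon g$. Choose first $W$ and then $\lambda>0$ so that
$$W>\frac g\varepsilon\sum_jL_j,\qquad(g-g')W\ge4\varepsilon U,$$
$$\lambda\le\varepsilon g',\qquad2\varepsilon\lambda\le(g-g')g',\qquad\lambda W<g'L_1.$$
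On $P\times[-W,W]$, with coordinates $(y,\xi)$, define $\varphi=\max\{\ell_1,\ell_2\}$, where
$$\ell_1=\varepsilon(u+U)-g\xi-H,\qquad\ell_2=-\lambda(u+U)-g'\xi-H,$$
and $H$ is large enough that $\varphi<0$. The next polytope is
$$P'=\{(y,\xi,t):y\in P,\ |\xi|\le W,\ \varphi(y,\xi)\le t\le-\varphi(y,-\xi)\}.$$
It has two more coordinates and six more inequalities, and is symmetric under $(\xi,t)\mapsto(-\xi,-t)$. We will use
$$\ell_1-\ell_2=(\varepsilon+\lambda)(u+U)-(g-g')\xi.\tag{5}$$
At $(p^+,W)$, the function $\ell_2$ is minimal, and $\ell_1\le\ell_2$ by the choice of $W$. So this point minimizes $\varphi$. Call the minimum $-U'$.

The new descending path starts at $(p^+,-W,U')$ and falls vertically, at speed $1$, to the graph of $\varphi$. Its projection to $(y,\xi)$ then runs through four stages, with force $-\nabla\ell_1$ in the first two and $-\nabla\ell_2$ in the last two.

1. The point $y$ follows the old descending path with velocities multiplied by $\varepsilon$, while $\dot\xi=g$. The choice of $W$ keeps $\xi<0$. This gives $N$ pieces, with speeds $(1+o(1))\varepsilon\nu_j$.
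2. The point $y$ rests at $p^-$, while $\xi$ rises to $0$ at speed $g$.
3. The point $y$ starts the old ascending path with velocities multiplied by $\lambda$, while $\xi$ rises to $W$ at rate $g'$. Since $W/g'<L_1/\lambda$, this is one piece, with speed $(1+o(1))g'$.
4. With $\xi=W$, the point $y$ completes the ascending path. This gives $N$ pieces, with speeds $\lambda\nu_j$.

By (5), $\varphi=\ell_1$ in stages 1 and 2. In stage 3 we have $u+U\le\lambda\xi/g'$, so (5) and the bounds on $\lambda$ give $\varphi=\ell_2$. In stage 4 the same follows from the choice of $W$.

Lift a piece of velocity $v$ to the graph of $\ell_i$, giving it the velocity $\hat v=(v,-\|v\|^2)/(1+\|v\|^2)$. This is tangent to the graph, since $\langle\nabla\ell_i,v\rangle=-\|v\|^2$. Moreover,
$$-\mathbf e_t-\hat v=\frac{(\nabla\ell_i,-1)+(-\nabla\ell_i-v,\,0)}{1+\|v\|^2}$$
is normal to $P'$. The lift is therefore a path with force $-\mathbf e_t$ and speeds $\|v\|/\sqrt{1+\|v\|^2}$. It ends at $(p^+,W,-U')$ and has $2N+3$ pieces, with successive speed ratios tending to zero. Its mirror image is the ascending path. This completes the induction.

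**Step 2: the LP.** Write $P=\{y:A_0^*y\le c_0\}$. The entries of $A_0$ converge as $\varepsilon\downarrow0$, and a constant rescaling gives $\|A_0\|\le\frac12$. Append the $2k+1$ columns of $(I-A_0A_0^*)^{1/2}$, with right-hand sides large enough to be redundant. Then $n=8k+3$, $AA^*=I$, and $A$ converges.

Shrink $P$, together with all right-hand sides, so that $c\to0$. This changes the durations but not the speeds. Set $b=-\beta\mathbf e_u$, with $\beta>0$ to be chosen.

**Step 3: the orbit.** Let $y(\cdot)$ be the descending path. On piece $j$, write $-\mathbf e_u-v_j=A\mu_j$, where $\mu_j\ge0$ is supported on the constraints active along that piece.

Put $\gamma=1/\sigma$ for ADMM and $\gamma=\eta_y$ for PDHG. Suppose $(x,y,c-A^*y)$ is complementary. Direct substitution shows that one iteration maps its state to that of $(x,y^+,c-A^*y^+)$, where
$$y^+=y+\gamma(b-Ax).\tag{6}$$

Let $i_j=\lceil(L_1+\dots+L_j)/(\gamma\beta)\rceil$. For $i_{j-1}\le i<i_j$, let $\hat z^{(i)}$ be the state of the triple with $x=\beta\mu_j$, $y=y(i\gamma\beta)$ and $s=c-A^*y$. By (6), these states follow the iteration exactly within each piece. Their step there is a constant vector $d_j$, of norm $h_j:=\|d_j\|_\theta=\Theta(\beta\nu_j)$.

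At each junction the defect is $O_\varepsilon(\beta)$, where the implied constant depends on $\varepsilon$ but not on $\beta$. Starting from $z^{(0)}=\hat z^{(0)}$, nonexpansiveness gives $\|z^{(i)}-\hat z^{(i)}\|=O_\varepsilon(\beta)$ for all $i<i_N$.

An $\alpha$-averaged map satisfies
$$\|Tz-T\hat z\|_\theta^2\le\|z-\hat z\|_\theta^2-\tfrac{1-\alpha}{\alpha}\|\delta(z)-\delta(\hat z)\|_\theta^2.$$
Summing over piece $j$ gives $\sum_{i=i_{j-1}}^{i_j-2}\|\delta_\varepsilon(z^{(i)})-d_j\|_\theta^2=O_\varepsilon(\beta^2)$. Hence only $O_\varepsilon(1)$ of these indices have $\|\delta_\varepsilon(z^{(i)})-d_j\|_\theta>\varepsilon h_j$.

Choose $G$, independent of $\beta$, to exceed this count by at least two. There is then a good index within $G$ steps of each end of the piece. Monotonicity of the residual norm places it in $[(1-\varepsilon)h_j,(1+\varepsilon)h_j]$ throughout the stated window.

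Along the path, $u$ decreases at rate at least $\nu_N^2$, and every dual solution has $u=-U$. So for $i\le i_N-G$,
$$\operatorname{dist}(z^{(i)},V_\varepsilon)\ge C^{-1}(G-1)\beta\nu_N^2-O_\varepsilon(\beta).$$
Enlarge $G$, still independently of $\beta$, until this exceeds $1/\varepsilon$ times both the residual and $\|z^{(i)}-\hat z^{(i)}\|$. Each plateau is then slow. It is covered by the petal $(A,\beta A\mu_j,c)$, which fixes the states $\hat z^{(i)}$ of that piece.

Finally, take $\beta$ so small that $G\le\varepsilon\min_j(i_j-i_{j-1})$, and that $b$, the vectors $\beta\mu_j$ and some primal solution all have norm at most $\varepsilon$. The center and these petals converge to $(\bar A,0,0)$, and the center has bounded KKT points. ∎
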